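# THE COST OF GRADIENT TRACKING IN SADDLE-POINT PROBLEMS: AN OPTIMAL DISTRIBUTED METHOD AND AN ITERATED-LOGARITHM LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much slower a saddle-point problem becomes when global gradients must be tracked rather than evaluated, and only the global cost is convex-concave. For general convex-concave problems, we show that the loss is a constant factor. Our method runs over directed, time-varying, weight-balanced networks with arbitrary smooth local costs. It reduces the gradient norm at the rate $O(1/N)$ with a bounded average number of communication rounds per iteration. With restarts, it matches the gradient and communication lower bounds for strongly convex-strongly concave problems. We then show that accelerated rates behave differently. Consider strongly concave-convex problems of condition number $\kappa$, and any deterministic method that relies only on the contraction of the tracking error. Such a method needs $\Omega(1.1^{\log^*\kappa}\sqrt\kappa\log(1/\epsilon))$ rounds on instances where $O(\sqrt\kappa\log(1/\epsilon))$ exact gradients suffice.

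***Index Terms*—** Distributed min-max optimization, gradient tracking, optimal methods, lower bounds

## 1. INTRODUCTION AND RELATED WORK

Constrained estimation, policy evaluation, and robust learning all lead to problems of the form $\min_x\max_yF(x,y)$. When $F$ is an average of costs held by different nodes, no node can evaluate its gradient. Gradient tracking [3, 4] replaces this gradient by a running estimate that improves with each round of communication. Qureshi and Khan [1, 2] apply it to both the descent and the ascent steps. Their method, **GT-GDA**, converges linearly for small step-sizes on strongly concave-convex problems with full-rank bilinear coupling. Their network may be directed, and they require convexity only of the *global* cost. We ask whether, under such weak assumptions, tracked gradients are as good as exact ones.

Existing results either assume more or lose a growing factor. The tracking extragradient method of [5] has a $\kappa^{4/3}$ dependence on the condition number, in place of the centralized $\kappa$. Averaging accurately before every step loses a logarithmic factor [6]. The optimal methods of [7] and the constant step-size method of [8] need every local operator to be monotone. For minimization with nonconvex local costs, Ye et al. [9] obtain the accelerated rate with $O(\log\kappa)$ rounds per gradient on a given network, and conjecture that this factor may be removable.

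The contributions of this paper are as follows.

(i) We propose **GT-DA** (gradient tracking with dyadic anchoring). To our knowledge, it is the first method to attain the optimal gradient and communication complexities for convex-concave problems without local convexity. It allows nonlinear coupling and exchanges no matrices.

(ii) We prove that the overhead of tracking is unbounded for accelerated rates. The bound covers every deterministic method, adaptive or not and with unlimited memory, in an oracle model that retains only the contraction of the tracking error. In particular, no argument based on this contraction alone can establish the conjecture of [9].

Several ingredients come from earlier work. Anchoring gives the $O(1/N)$ gradient-norm rate in the centralized setting [10, 11], and the inequality we propagate is a form of the relative-error criterion of [12]. Optimal anchored methods are known to be non-unique and to admit composition [13, 14]. Recursive gluing also underlies the silver step-size schedule [15]. The lower bound starts from the classical smoothed maximum of affine functions [16].

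Section 2 states the problem, Section 3 develops the algorithm, Section 4 contains the results and proofs, and Section 5 concludes.

## 2. PROBLEM FORMULATION

A network of $n$ nodes must solve

$$\mathbf P:\quad\min_x\max_y\Big\{F(x,y):=\frac1n\sum_{i=1}^nf_i(x,y)\Big\}.$$

Write $z=(x,y)$, $T_i=(\nabla_xf_i,-\nabla_yf_i)$, and $T=\frac1n\sum_iT_i$. Bold letters stack one vector per node, and $\mathbf T(\mathbf z)=(T_i(z_i))_i$. Stacks carry the norm $\|\mathbf z\|^2=\frac1n\sum_i\|z_i\|^2$, and $\tilde{\mathbf z}$ denotes $\mathbf z$ minus its network average.

**Assumption 1** (Network). *A communication round multiplies one stack by a doubly stochastic matrix $W$, which may change between rounds, with $\|W-\frac1n\mathbf 1\mathbf 1^\top\|_2\le\lambda<1$. We set $\chi=1/(1-\lambda)$.*

**Assumption 2** (Smoothness and global convexity). *Each $T_i$ is $\ell$-Lipschitz and $T$ is $L$-Lipschitz, where $L\le\ell$. The global cost $F$ is convex-concave and its set $Z^*$ of saddle-points is nonempty.*

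Thus $T$ is monotone, while the $T_i$ need not be. The next assumption is used only for linear convergence.

**Assumption 3** (Error bound). *For all $z$, $\operatorname{dist}(z,Z^*)\le\Gamma\|T(z)\|$.*

It holds with $\Gamma=1/\mu$ if $F$ is $\mu$-strongly convex-strongly concave. It also holds in the setting of [1]. There $F=G(x)+\langle y,\overline Px\rangle-H(y)$, with $G$ convex, $H$ $\mu$-strongly convex, and $\|\overline Px\|\ge\sigma_m\|x\|$. Let $\Delta=z-z^*$, $\tau=\|T(z)\|\le L\|\Delta\|$, and $b=\nabla H(y)-\nabla H(y^*)$. Then

$$\tau\|\Delta\|\ge\langle b,\Delta_y\rangle\ge\max\{\mu\|\Delta_y\|^2,\|b\|^2/L\},\qquad\sigma_m\|\Delta_x\|\le\tau+\|b\|.$$

Hence $\|\Delta_x\|^2\le4L\tau\|\Delta\|/\sigma_m^2$, and we may take $\Gamma=1/\mu+4L/\sigma_m^2$.

## 3. ALGORITHM DEVELOPMENT

We first recall what tracking provides. Suppose that all nodes move from $z$ to $z'$, and that their tracker $\mathbf q$ has average $T(z)$. The update $\mathbf q'=W(\mathbf q+\mathbf T(z')-\mathbf T(z))$ has average $T(z')$ and satisfies

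$$\|\tilde{\mathbf q}'\|\le\lambda\big(\|\tilde{\mathbf q}\|+\ell\|z'-z\|\big).\tag{1}$$

A warm-started, linearly convergent inner solver gives a guarantee of the same form. We isolate it as follows.

**Definition 1** (Tracking oracle). *A record is a triple $(z,q,\varepsilon)$ with $\|q-T(z)\|\le\varepsilon$. A method starts with the record $(0,T(0),0)$. In one round, it selects any earlier record $(z,q,\varepsilon)$ as a parent, together with any point $z'$. It receives a record $(z',q',\varepsilon')$ with $\varepsilon'=\frac12(\varepsilon+\ell\|z'-z\|)$. Subject to this bound, $q'$ is arbitrary.*

A bounded number of rounds leaves an error proportional to the last step, so such gradients should have only a short-lived influence. We arrange this by doubling.

Call $z$ a *solution of strength $\tau$* for the center $w$ and the shift $v$ if $g=T(z)-v$ satisfies $\langle g,w-z\rangle\ge\tau\|g\|^2$. One descent-ascent step of size $\alpha\le1/L$ has strength $\alpha/2$. Given a solution $z$ of strength $\tau$, compute a second one for the center $\frac12(w+z)-\tau g$ and the shift $v+\frac12g$. Identity (6) below shows that the result has strength $2\tau$ for the *original* center and shift. Nothing is lost in the doubling, and only the last gradient of the first half is reused. Only that gradient needs extra accuracy.

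Algorithm 1 unrolls this recursion. Let $m(k)$ be the largest power of two dividing $k$, and let $\mathrm{Mix}_k$ perform

$$r_k=\big\lceil\chi\ln\big(3000\,m(k)^7\ell^2/L^2\big)\big\rceil$$

communication rounds.

---

**Algorithm 1: GT-DA**

**Require:** a common starting point $w^0$, $\mathbf p^0=\mathbf T(\mathbf w^0)$, $\mathbf v^0=\mathbf 0$, $\alpha=1/(2L)$

**for** $k=1,2,\ldots$, with $m=m(k)$, **do**

1. $\mathbf z^k\leftarrow\mathrm{Mix}_k\big(\mathbf w^{k-1}-\alpha(\mathbf p^{k-1}-\mathbf v^{k-1})\big)$
2. $\mathbf q^k\leftarrow\mathrm{Mix}_k\big(\mathbf p^{k-1}+\mathbf T(\mathbf z^k)-\mathbf T(\mathbf w^{k-1})\big)$
3. $\mathbf v^k\leftarrow\mathrm{Mix}_k\big(\tfrac12(\mathbf v^{k-m}+\mathbf q^k)\big)$
4. $\mathbf w^k\leftarrow\mathrm{Mix}_k\big(\tfrac12(\mathbf w^{k-m}+\mathbf z^k)-\tfrac{\alpha m}2(\mathbf q^k-\mathbf v^{k-m})\big)$
5. $\mathbf p^k\leftarrow\mathrm{Mix}_k\big(\mathbf q^k+\mathbf T(\mathbf w^k)-\mathbf T(\mathbf z^k)\big)$

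**end for**

---

Steps 1–2 are a shifted **GT-GDA** iteration, and steps 3–5 update the shift and the center. Over $N$ iterations, each node needs to store $O(\log N)$ vectors.

## 4. MAIN RESULTS AND CONVERGENCE ANALYSIS

Let $R=\operatorname{dist}(w^0,Z^*)$, and let $\zeta=\|\tilde{\mathbf p}^0\|$ be the initial spread of the local gradients.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $N$ be a power of two.*

*(a) The first $N$ iterations of **GT-DA** use $2N+1$ gradient evaluations per node and at most $(70+10\ln(\ell/L))\chi N$ communication rounds, and*

$$\Big(\frac1n\sum_{i=1}^n\|\nabla F(z_i^N)\|^2\Big)^{1/2}\le\frac{5(LR+\zeta)}N.$$

*(b) Under Assumption 3, take $N\ge16\Gamma L$ and restart every $N$ iterations from $(\mathbf w^0,\mathbf p^0,\mathbf v^0)=(\mathbf z^N,\mathbf q^N,\mathbf 0)$. After $S$ runs, the root-mean-square distance of the nodes from $Z^*$ is at most $2^{-S}(R+\zeta/L)$.*

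*(c) The same rates hold for the tracking oracle, with $\chi=2$ and $\zeta=0$.*

The proof uses only that $\mathrm{Mix}_k$ preserves averages and contracts disagreement. For a fixed symmetric $W$, Chebyshev acceleration [17] therefore replaces $\chi$ by $O(\sqrt\chi)$.

For strongly convex-strongly concave problems, set $L=\ell$. Part (b) gives $O(\frac\ell\mu\log\frac1\epsilon)$ gradient evaluations, and $\chi$ or $\sqrt\chi$ times as many rounds. These match the lower bounds for span-based methods over time-varying and fixed networks, respectively [6, 7]. Since restarts convert (a) into (b), the order in (a) cannot be improved for such methods either.

On the class of [1], part (b) gives $O((L/\mu+L^2/\sigma_m^2)\log\frac1\epsilon)$ iterations without a consensus on the coupling matrices. With exact gradients, the dependence on $1/\mu$ can be accelerated to its square root. Our second theorem shows that this acceleration has a price.

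Let $\mathcal F_\kappa$ consist of the costs

$$F(x,y_0,y)=xy_0-\tfrac12y_0^2-h(y),\qquad x,y_0\in\mathbb R,$$

where $h$ is $3$-smooth and $(1/\kappa)$-strongly convex in any finite dimension. These costs belong to the class of [1], with $\sigma_m=1$ and $L=\ell=3$. With exact gradients, Nesterov's method applied to $h$ solves them in $O(\sqrt\kappa\log\frac1\epsilon)$ evaluations. Let $\log^*\kappa$ be the number of applications of $\log_2$ needed to bring $\kappa$ to at most $1$.

**Theorem 2.** *There is an absolute constant $\kappa_0$ such that the following holds for all $\kappa\ge\kappa_0$ and integers $S\ge1$. Suppose a deterministic method uses at most $S\lfloor1.1^{\log^*\kappa}\sqrt\kappa\rfloor$ rounds of the tracking oracle. Then there are $F\in\mathcal F_\kappa$ and valid oracle replies for which its output $\hat z$ satisfies*

$$\|\hat z-z^*\|\ge20^{-S}\|z^*\|>0.$$

The content of Theorem 2 is that the overhead is unbounded; our $\kappa_0$ is far too large for the factor to matter numerically. The theorem concerns Definition 1. It does not exclude network methods that exploit further structure, such as local convexity or the linearity of mixing.

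### 4.1. Convergence of GT-DA

Divide all costs by $L$, so that $L=1$, $\ell\ge1$, and $\alpha=\frac12$. Plain letters denote network averages. With $m=m(k)$, they obey

$$\begin{gathered}z^k=w^{k-1}-\tfrac12(p^{k-1}-v^{k-1}),\qquad v^k=\tfrac12(v^{k-m}+q^k),\\ w^k=\tfrac12(w^{k-m}+z^k)-\tfrac m4(q^k-v^{k-m}).\end{gathered}\tag{2}$$

We now define the error quantities. For $k\ge1$, let

$$A_k=\|\tilde{\mathbf z}^k\|+\|\tilde{\mathbf q}^k\|+\|\tilde{\mathbf v}^k\|+\|\tilde{\mathbf w}^k\|+\|\tilde{\mathbf p}^k\|,\qquad E_k=\ell A_k.$$

Let $A_0=\|\tilde{\mathbf w}^0\|+\|\tilde{\mathbf p}^0\|$. Set $E_0=\zeta$ in the first run, and let $E_0$ be the preceding $E_N$ after a restart. In both cases $E_0\ge\max\{A_0,\ell\|\tilde{\mathbf w}^0\|\}$. Finally, put $\eta_m=1/(100m^6)$.

**Lemma 1.** *We have $\|p^k-T(w^k)\|\le E_k$ for $k\ge0$. For $k\ge1$ and $m=m(k)$, we have $\|q^k-T(z^k)\|\le E_k$ and*

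$$E_k\le\frac{\eta_m}3\big(E_{k-1}+E_{k-m}+\|z^k-w^{k-1}\|+\|w^k-z^k\|\big).\tag{3}$$

*Proof.* By induction, $p^k$ and $q^k$ are the averages of $\mathbf T(\mathbf w^k)$ and $\mathbf T(\mathbf z^k)$. The first two claims follow from Lipschitz continuity.

Let $X$ be the bracket in (3), and let $\rho=\lambda^{r_k}\le1/(3000\ell^2m^7)$. Steps 1–5 give, in order,

$$\|\tilde{\mathbf z}^k\|\le\rho X,\quad\|\tilde{\mathbf q}^k\|\le2\rho\ell X,\quad\|\tilde{\mathbf v}^k\|\le\rho X,\quad\|\tilde{\mathbf w}^k\|\le2\rho mX,\quad\|\tilde{\mathbf p}^k\|\le4\rho\ell X.$$

Each bound uses that the preceding ones are at most $X$. Hence $E_k\le10\rho\ell^2mX\le\eta_mX/3$. □

Consider a block of iterations $(a,a+m]$, where $m$ is a power of two dividing $a\ge0$. Define

$$u=z^{a+m}-w^a,\qquad g=T(z^{a+m})-v^a,\qquad Q=-\langle g,u\rangle-\tfrac m4\|g\|^2,$$

$$Y=\|u\|+m\|g\|+\|z^{a+m}-w^{a+m-1}\|+E_{a+m-1}.$$

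Suppose that $k=a+m$ has $m(k)=m$. Then (2) gives $\|w^k-z^k\|\le\frac12\|u\|+\frac m4\|g\|+\frac m4E_k$, so (3) implies

$$E_{a+m}\le\tfrac23\eta_m(E_a+Y).\tag{4}$$

**Lemma 2.** *With $c_m=2/m-1/m^2$, every block satisfies*

$$Q\ge\eta_mY^2-c_mE_a^2.\tag{5}$$

*Proof.* For $m=1$, we have $g=-2u+r$ with $\|r\|\le\|u\|+E_a$. Therefore

$$Q=\|u\|^2-\tfrac14\|r\|^2\ge\tfrac12\|u\|^2-\tfrac12E_a^2,\qquad Y\le5\|u\|+2E_a,$$

and (5) follows.

Now split a block of length $2m$ at $k=a+m$, so that $m(k)=m$. Use subscripts $1,2$ for the two halves, and put $e=q^k-T(z^k)$. By (2),

$$u=u_2+\tfrac12u_1-\tfrac m4(g_1+e),\qquad g=g_2+\tfrac12(g_1+e).$$

Expanding the inner products gives

$$Q=\tfrac12Q_1+2Q_2+\langle g-g_1,u-u_1\rangle-\langle e,u_2\rangle+\tfrac m8\|e\|^2.\tag{6}$$

The third term is nonnegative because $T$ is monotone. Write $\eta=\eta_m$. We have $\langle e,u_2\rangle\le\eta Y_2^2+E_k^2/(4\eta)$. Moreover, (4) gives

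$$\Big(2c_m+\frac1{4\eta}\Big)E_k^2\le\frac{0.27}\eta\cdot\frac89\eta^2(E_a^2+Y_1^2)\le\frac\eta4(E_a^2+Y_1^2).$$

Applying (5) to both halves, we obtain

$$Q\ge\frac\eta4(Y_1^2+Y_2^2+E_a^2)-\frac{c_m+\eta}2E_a^2.$$

Finally, $Y\le2Y_2+\frac54Y_1+\frac54mE_k\le2Y_2+2Y_1+E_a$, so $Y^2\le9(Y_1^2+Y_2^2+E_a^2)$. Since $\eta_m/36\ge\eta_{2m}$ and $(c_m+\eta_m)/2\le c_{2m}$, the induction is complete. □

*Proof of Theorem 1.* Take the block $(0,N]$, for which $g=T(z^N)$. Monotonicity gives $\langle g,z^N-z^*\rangle\ge0$ for every $z^*\in Z^*$. Hence

$$\eta_NY^2-2E_0^2/N\le Q\le R\|g\|-\tfrac N4\|g\|^2\le R^2/N.$$

Together with (4), these inequalities yield

$$\|T(z^N)\|\le\frac{4R+3E_0}N,\qquad\|\tilde{\mathbf z}^N\|\le E_N\le\frac{R+E_0}{5N}.$$

This proves the rate in (a). The count of rounds follows from $\sum_{k\le N}\log_2m(k)=N-1$.

Under the conditions of (b), the same two bounds give $\operatorname{dist}(z^N,Z^*)+E_N\le\frac12(R+E_0)$, and we iterate.

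For (c), run (2) and obtain each of $q^k,p^k$ by $r_k$ oracle rounds from the preceding record. Let $E_k$ be the larger of their two error bounds. Then Lemma 1 holds, and the rest of the proof is unchanged. □

### 4.2. A recursive adversary

The classical adversary adds one affine function per query, slightly lower than the previous one and sloping in a new direction. After $N$ queries, the values have dropped by $D\asymp N$. A direction along which all these functions decrease at unit rate has squared length $\Omega\asymp N$. The resulting condition number is $D\Omega\asymp N^2$.

We reduce $D\Omega/N^2$ by running two adversaries on the two sides of a very shallow V-shaped function. This saving is lost whenever a method queries near the kink. The kink then moves far away, and by (1) it is expensive to follow. Each level of this construction saves a constant factor.

Points of $\mathbb R^p$ arrive one at a time. A *fresh* vector is a unit vector orthogonal to all points that have arrived and to all earlier fresh vectors. We take $p$ large enough that fresh vectors always exist.

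A *builder* is an online procedure. When shown the current point, it *quotes* a number $U\ge0$. It may then be asked to *answer* that point by creating an affine *piece*

$$\phi(y)=b+\langle\gamma e+t,y\rangle.$$

Here $e$ is fresh and belongs to this piece only, while $t$ is a combination of other fresh vectors, called *clocks*. After an answer, the builder may *expire*.

Fix a depth $d\ge2$. Set $N_0=1$, $D_0=2$, $\Omega_0=1$, and

$$M_j=10^5\,2^dN_{j-1},\qquad\beta_j=2^{-M_j^3},\qquad K_j=\beta_j^{-2},$$

$$N_j=99K_jN_{j-1},\qquad D_j=105K_jD_{j-1},\qquad\Omega_j=73K_j\Omega_{j-1}.$$

Since $105\cdot73<0.8\cdot99^2$,

$$D_j\Omega_j\le2(4/5)^jN_j^2.\tag{7}$$

A builder of level $j\ge1$ runs children of level $j-1$, and declares some of the points it answers to be *hits*. Its *load* is the number of points it has answered, plus $M_i^2$ for every hit of a level-$i$ builder among itself and its descendants.

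**Lemma 3.** *For $0\le j\le d$, there is a level-$j$ builder with the following properties.*

*(a) It answers at most $2^jN_j$ points. Its pieces use only vectors drawn since its birth, and satisfy $b\le D_j$, $0.99^j\le\gamma\le2^{j/2}$, and $\|t\|\le(2^j-1)\beta_1$.*

*(b) After it quotes $U$ for $y$, every piece it creates is at most $U$ at $y$.*

*(c) If it answers this $y$ with $\phi$, there is $V\ge\max\{0,U-D_j\}$ such that $\phi(y)\ge V+2\gamma^2$ and all its later pieces are at most $V$ at $y$.*

*(d) At any time, there is $w$ in the span of its fresh vectors with $\|w\|^2\le\Omega_j$ and $\langle\nabla\phi,w\rangle\le-1$ for all its pieces.*

*(e) If it has expired, its load is at least $N_j$.*

*(f) Each of its own hits is at distance at least $1/\beta_j$ from its earlier hits, from the origin, and from all points that arrived before its birth.*

To run a builder *at scale* $\sigma$, we show it $y/\sigma$ and replace its pieces and quotes by $\sigma^2\phi(\cdot/\sigma)$ and $\sigma^2U$. The lemma then holds with $\sigma^2D_j$ and $\Omega_j/\sigma^2$. The quantities $\gamma$, $t$, and the distances in (f) are multiplied by $\sigma$.

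*Proof.* A level-$0$ builder quotes $2$, answers once with $2+\langle e,\cdot\rangle$, and expires. It has no hits. Take $V=0$ and $w=-e$.

For $j\ge1$, write $N,D,\Omega$ for the parameters of level $j-1$, and $M,\beta,K$ for those of level $j$.

*Construction.* At birth, draw a clock $c$ and put $\xi(y)=\beta\langle c,y\rangle$. Initialize two offsets, $b_-=104KD$ and $b_+=b_--208MD$, and set a counter to $M$.

The builder works in phases. Each phase starts with $s=1$ and two new children: one on side $-$ at scale $1$, and one on side $+$ at scale $\sqrt2$. When shown $y$, the builder obtains their quotes $U_\pm$ and computes

$$B_\pm=b_\pm\pm\xi(y),\qquad A_\pm=B_\pm+sU_\pm.$$

It quotes $U=\max A_\pm$. If asked to answer, it chooses a side $a$ as follows.

- If $|B_+-B_-|\le MD$, then $y$ is a hit. Choose a side with the larger $A$.
- Otherwise, let $o$ be the side with the larger $B$, and $o'$ the other side. Choose $o'$ if $A_{o'}\ge A_o+2D$, and choose $o$ otherwise.

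The chosen child answers with $\phi$, and the builder answers with $b_a+a\xi+s\phi$. It then decreases $s$ by $4/M$. If that child has expired, it is replaced, and its offset is lowered by $D$ on side $-$ or by $2D$ on side $+$.

A phase ends after a hit or after $100$ children have expired. Both current children are then discarded. Let $\nu$ be the number of children that expired on side $-$ during the phase. Set $b_-$ and $b_+$ to be $(\nu+3)D$ and $(205-\nu)D$ below their respective values at the start of the phase, and add $1$ to the counter. After a hit, lower $b_+$ by a further $208MD$ and add a further $M$ to the counter. The builder expires once the counter is at least $K$.

*Property (a).* There are at most $K$ phases, each with at most $102$ children. This bounds the number of answers and shows that

$$s\ge1-408\cdot2^dN/M\ge0.99.$$

The remaining bounds follow from the form of the answer.

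*Property (b).* At the start of a phase, $b_++b_-$ equals $208D$ times the difference between $K$ and the counter. Within the phase, it falls by at most $200D$. Therefore $\max B_\pm\ge4D$, and $U\ge0$.

A child born after $y$ arrived has pieces whose values at $y$ equal their constant terms. The offset rules therefore give the following fact.

> (∗) A piece made by a later child on side $\pm$ is at most $B_\pm$ at $y$. If that child belongs to a later phase, the piece is at most $B_\pm-2D$ at $y$.

Pieces made by the current children are at most $A_\pm$ at $y$, since $s$ decreases. This proves (b).

*Property (c).* Let $V_a$ be the number provided by (c) for the chosen child, and put $V=B_a+sV_a$. Then

$$V\ge\max\{B_a,A_a-2D\}\ge U-4D\ge U-D_j.$$

The answer has slope $s\gamma$ along $e$, and its value at $y$ is at least $V+2s\gamma^2\ge V+2(s\gamma)^2$. Later pieces on side $a$ are at most $V$ at $y$, by induction, $V_a\ge0$, and (∗). It remains to show that $V\ge0$ and to treat the other side.

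If $y$ is a hit, all later pieces belong to later phases. By (∗), they are at most $\max B_\pm-2D$ at $y$, and this number lies in $[0,V]$.

If $a=o'$, pieces on side $o$ are at most $A_o$ at $y$, and $0\le A_o\le A_{o'}-2D\le V$.

If $a=o$, then $V\ge B_o\ge0$. Later pieces on side $o'$ are at most $B_{o'}+(s-4/M)U_{o'}$ at $y$. When $U_{o'}\le MD$, this is less than $B_o$. When $U_{o'}>MD$, it is less than $A_{o'}-4D<A_o-2D$. In both cases it is at most $V$.

*Property (d).* Let $w_-$ and $w_+$ be the sums of the vectors provided by (d) for all children on each side. Put

$$w=\frac c{6\beta}+\frac1{0.99}\Big(\frac56w_-+\frac76w_+\Big).$$

The clock and the vectors of different children are mutually orthogonal. A piece on side $\pm$ therefore has derivative at most $\pm\frac16-(1\pm\frac16)=-1$ along $w$. Children on side $+$ have squared lengths at most $\Omega/2$, and $\frac{49}{72}<\frac{25}{36}$. Thus

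$$\|w\|^2\le\frac K{36}+\frac{102K}{0.99^2}\cdot\frac{25}{36}\Omega\le73K\Omega.$$

*Property (e).* A completed phase without a hit contributes load at least $100N$. A hit contributes $M^2\ge100(M+1)N$. Each unit added to the counter thus accounts for load at least $100N$. At expiry, the load is at least $100N(K-M)\ge99KN$.

*Property (f).* Let $\Delta$ be the value of $b_--b_+$ at the start of a phase. It begins at $208MD$, never decreases, and increases by at least $208MD$ after a hit. Within a phase, $b_--b_+$ stays within $200D$ of $\Delta$, so a hit satisfies $|2\xi(y)-\Delta|\le2MD$. The values of $\xi$ at the hits therefore differ from each other, and from $0$, by at least $1$. Since $\xi$ vanishes at the origin and at all points that arrived before birth, (f) follows. □

### 4.3. The lower bound

*Proof of Theorem 2.* The oracle reports the $(x,y_0)$ components exactly. These components of $z^*$ vanish, so we work only with $y$.

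*Parameters.* Put $J=\lfloor1.1^{\log^*\kappa}\sqrt\kappa\rfloor$ and $d=\lfloor0.9\log^*\kappa\rfloor$. Since $M_{j+1}=99\cdot4^{M_j^3}M_j$, we have $M_{j+1}^5\le2^{M_j^5}$. Hence $\log^*(M_{d+1}^5)\le d+\log^*d+O(1)$. For large $\kappa$, it follows that $2D_d\Omega_d\le M_{d+1}^5\le\kappa$.

Let $I=\lfloor\sqrt{\kappa/(2D_d\Omega_d)}\rfloor\ge1$. By (7) and $(5/4)^{0.45}>1.1$, for large $\kappa$,

$$IN_d\ge\tfrac14(5/4)^{d/2}\sqrt\kappa>2J+1.\tag{8}$$

For $1\le k\le S$, define

$$\sigma_k=20^{1-k},\qquad\delta_k=\frac{\sigma_k}{\sqrt{I\Omega_d}},\qquad C_k=\sigma_k^2ID_d\le\frac{\kappa\delta_k^2}2.$$

*The instance.* Divide the rounds into $S$ stages of $J$ rounds each, padding the run if necessary. Stage $1$ also contains the initial record. Call a record of stage $k$ *sharp* if $\varepsilon\le2^{d+1}\sigma_k$. This is known before the oracle replies. All query points count as arrivals when fresh vectors are drawn.

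The sharp points of stage $k$ are answered by successive level-$d$ builders at scale $\sigma_k$, each born when its predecessor expires. We raise the pieces of the $i$-th builder by $(I-i)\sigma_k^2D_d$. At the end of the stage, draw a fresh $e_k$, also orthogonal to the output $\hat y$ if $k=S$. Add the *closing piece* $\delta_k\langle e_k,\cdot\rangle$.

Let $\varphi_k$ be the maximum of all pieces of stage $k$. Define $\Psi_1=\varphi_1$ and

$$\Psi_k=\max\Big\{0,\ \varphi_k-C_k-\frac{\delta_{k-1}}{16}\langle e_{k-1},\cdot\rangle\Big\}\quad(k\ge2),\qquad h=\frac{\|\cdot\|^2}{2\kappa}+\sum_{k=1}^S\widehat\Psi_k.$$

Here $\widehat\Psi(y)=\min_u\{\Psi(u)+\frac12\|u-y\|^2\}$ is the Moreau envelope. It is convex and $1$-smooth, and

$$g=\nabla\widehat\Psi(y)\iff g\in\partial\Psi(y-g).\tag{9}$$

Terms whose indices have the same parity depend on orthogonal subspaces. Therefore $h$ is $3$-smooth and $(1/\kappa)$-strongly convex.

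During stage $k$, the oracle replies at $y$ with $y/\kappa+\sum_{i<k}\nabla\widehat\Psi_i(y)$. If the record is sharp, it adds the gradient $g$ of the envelope of $\Psi_k$, formed from the pieces that exist once $y$ has been answered.

*Step 1: $I$ builders suffice in each stage.* Group the level-$j$ builders of stage $k$ by their sequence of sides from the top level. There are $2^{d-j}$ groups, and builders in one group have disjoint lifetimes. By Lemma 3(f), the hits of a group are at distance at least $2^{M_j^3}\sigma_k$ from each other, from the origin, and from the points of earlier stages.

By Definition 1, the first $r$ ancestors of a sharp record lie within $2^{r+d+1}\sigma_k$ of it. For $r=2^dM_j^2$, this is less than half of the separation above. Each hit of the group therefore has its own $r$ rounds of the current stage, namely those that created it and its first $r-1$ ancestors. The group has at most $J/r$ hits. At every moment, the total load in the stage is at most

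$$J+1+\sum_{j=1}^d2^{d-j}M_j^2\frac J{2^dM_j^2}\le2J+1.$$

By (8) and Lemma 3(e), the $I$-th builder never expires.

*Step 2: the replies are valid for the final $h$.* Let $y$ be queried in stage $k$. For $i>k$, the gradients of all affine functions defining $\Psi_i$ are orthogonal to $y$, and $\varphi_i(y)\le C_i$. Hence $\Psi_i(y)=0=\min\Psi_i$, and $\nabla\widehat\Psi_i(y)=0$.

The function $\Psi_k$ is $2^{d+1}\sigma_k$-Lipschitz, so its gradient may be omitted when the record is not sharp.

Suppose that the record is sharp and is answered by $\phi$, with slope $\gamma$ along its fresh vector. Put $\tau=4^{-d}\sigma_k$. By Lemma 3(a), all clock components in this stage have norm at most $\tau$, and $\gamma^2\ge2\tau^2$. By Lemma 3(c) and the decreasing offsets of successive builders, there is $V\ge0$ such that $\phi(y)\ge V+2\gamma^2$, while every later piece $\phi'$ of the stage has $\phi'(y)\le V$. This includes the closing piece.

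The vector $g$ is a convex combination of the gradients of the affine functions that currently define $\Psi_k$. Orthogonality gives

$$\phi'(y-g)\le V+\tau^2\le V+\gamma^2-\tau^2\le\phi(y-g).$$

Later pieces thus leave the value of $\Psi_k$ at $y-g$ unchanged and can only increase it elsewhere. Hence $g$ remains a subgradient there, and the reply is exact by (9).

*Step 3: the minimizer has a large unseen component.* Let $y^*$ minimize $h$, and put $g_k=\nabla\widehat\Psi_k(y^*)$ and $u_k=y^*-g_k$. Then $y^*=-\kappa\sum_kg_k$.

By (9), $g_k$ is a convex combination of gradients of affine functions that attain the maximum in $\Psi_k(u_k)$. Let $\pi_k$ be the weight of the closing piece, and $\omega_k$ the total weight of the builders' pieces. Only $g_k$ and $g_{k+1}$ have components along $e_k$. These components are $\pi_k\delta_k$ and a number in $[-\delta_k/16,0]$, where $g_{S+1}=0$. The closing piece therefore satisfies

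$$\delta_k\langle e_k,u_k\rangle\ge-(1+\kappa)\pi_k\delta_k^2.\tag{10}$$

Let $g$ now be the weighted sum of the gradients of the builders' pieces in stage $k$. Summing the vectors in Lemma 3(d) gives $w$ with $\|w\|\le1/\delta_k$ and $\langle g,w\rangle\le-\omega_k$. Thus $\|g\|\ge\omega_k\delta_k$. Orthogonality also gives $\langle g,u_k\rangle=-(1+\kappa)\|g\|^2$.

If $\omega_k>0$, the common value at $u_k$ of the builders' pieces with positive weight is therefore at most $C_k-(1+\kappa)\omega_k\delta_k^2$. It is at least the value of the closing piece. By (10) and $C_k\le\kappa\delta_k^2/2$,

$$\omega_k-\pi_k\le\tfrac12.\tag{11}$$

This also holds when $\omega_k=0$.

We claim that $\pi_k\ge\frac14$ for all $k$. For $k=1$, this follows from (11) and $\omega_1+\pi_1=1$. If $\pi_{k-1}\ge\frac14$, then

$$\langle e_{k-1},u_k\rangle\le-\frac{\kappa\delta_{k-1}}4+\frac{(1+\kappa)\delta_{k-1}}{16}\le-\frac{\kappa\delta_{k-1}}8.$$

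By (10), the second argument of the maximum defining $\Psi_k(u_k)$ is at least

$$\kappa\delta_k^2\Big(-2-\frac12+\frac{400}{128}\Big)>0.$$

The zero function thus has no weight. Hence $\omega_k+\pi_k=1$, and (11) proves the claim. Since $e_S\perp\hat y$,

$$\|\hat y-y^*\|\ge|\langle e_S,y^*\rangle|\ge\kappa\delta_S/4>0.$$

Finally, $h(0)\le C_1\le\kappa\delta_1^2/2$. The first closing piece gives

$$h(y)\ge\delta_1\langle e_1,y\rangle-\frac{\delta_1^2}2+\frac{\|y\|^2}{2\kappa}\ge-\kappa\delta_1^2.$$

Strong convexity now yields $\|y^*\|\le\sqrt3\,\kappa\delta_1$. Since $\delta_S=20^{1-S}\delta_1$, the theorem follows. □

## 5. CONCLUSION

Convexity of the global cost alone suffices for optimal distributed convex-concave optimization. **GT-DA** achieves this over directed, time-varying networks by communicating accurately only at the rare iterations whose gradients have a lasting effect. For accelerated rates on strongly concave-convex problems, contraction of the tracking error does not suffice: every deterministic method based on it alone loses an unbounded factor. We have not proved a matching upper bound for that factor, nor extended the lower bound to randomized methods.
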